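\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\indent \bf Theorem}[section]
\newtheorem{lemma}{\indent \bf Lemma}[section]
\newtheorem{cor}{\indent \bf Corollary}[section]
\newenvironment{proof}[1][Proof]{\par\indent{\bf #1.}}{\hfill$\Box$\par\bigskip}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmm}{\mathbf{m}}

\begin{document}

\title{An elementary derivation of occupancy distributions\\
under opportunistic scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Alanyali and Dashouk for the
longest connected queue (LCQ) policy. The system is Markovian, with $n$
identical queues, independent on/off channels and a fixed load $\lambda<1$.
When the initial occupancy profiles converge in $\ell^1$ as $n\to\infty$, the
law of large numbers and two sample path inequalities yield the fluid limit in
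closed form. Outside a countable set of times they also yield a birth-death
law for the number of queues that exceed the top level of the fluid. No
averaging principle is needed, and the equilibrium limit follows as a
corollary. For the variant that samples a fixed number of queues, we obtain
the equilibrium limit from a single stationarity identity.
\end{abstract}

\section{Introduction}

We revisit the large-system behavior of a transmitter that is shared by many
queues over randomly available channels. Under the LCQ policy the transmitter
serves a longest queue among those that are currently connected. Under
LCQ($d$) it compares only $d$ connected queues, drawn at random. Alanyali and
Dashouk~\cite{AD} determined the queue length distributions of both policies
in symmetric systems as the number of queues grows. Our purpose is to reach
their main conclusions by shorter and more elementary arguments.

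LCQ is due to Tassiulas and Ephremides~\cite{TE}, who proved that it is
throughput optimal. In slotted time its mean delay is known to stay bounded as
the system grows at a fixed load; see Ganti et al.~\cite{GMT} for symmetric
systems and Neely~\cite{Neely} for asymmetric ones. These bounds do not
identify a limit distribution. The only derivation of that distribution known
to us is the one in~\cite{AD}, which rests on the averaging method of
Kurtz~\cite{Kurtz}. It compactifies the state space, extracts limits of random
occupation measures, and characterizes them as equilibria of a reducible
infinite-dimensional process. It then has to determine which of these
equilibria occur. Later work treats partially centralized service~\cite{TX}
and sample sizes $d$ that grow with the system~\cite{DS}.

The model has $n$ queues, arrival rate $\lambda<1$ per queue, transmission
rate $n$ and connection probability $q>0$. The main result is
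Theorem~\ref{thm.lcq}, on LCQ. It assumes that the initial occupancy profiles
converge in $\ell^1$, as they do along subsequences if the initial queue
lengths are bounded. The fluid state at time $t$ then has a simple
description: let the queues grow with no service, and afterwards remove $t$
units of fluid from the top (or all of it, if there is less). Except at
countably many times, only $O(1)$ queues are longer than the highest occupied
fluid level. They exceed it by one packet, and their number follows a
birth-death equilibrium. After the fluid is exhausted this is the law of the
total occupancy, with birth rate $\lambda$ and death rate $1-(1-q)^j$ in
state~$j$.

This recovers Theorem~4.2 and Corollary~4.1 of~\cite{AD}; we show in
Section~\ref{sec.final} that the former cannot hold without $\ell^1$
convergence. We also deduce the birth-death limit for the stationary system,
which is stated in the introduction of~\cite{AD}. For LCQ($d$) with fixed $d$
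we reprove the equilibrium limit and its tail estimate, which are
Theorems~3.2 and~3.3 there.

The analysis of LCQ has three steps. A comparison with the unserved system
gives the fluid limit. Looking backward from a given time shows that $o(n)$
packets above a level are in fact $O(1)$ packets. The last $O(1)$ events
before that time then determine their distribution. The backward argument is
modeled on that of Loynes~\cite{Loynes}. Tail sums of occupancies are used
in~\cite{AD,DS,TX}, and driving queues through their ranks is common in load
balancing~\cite{MBLW}. For LCQ($d$) we work directly with the stationary
generator, as Ying~\cite{Ying} does for other mean-field models. The test
function is a smoothed absolute value, the usual device for proving $L^1$
contraction; a weighted $\ell^1$ potential serves a similar purpose
in~\cite{Mitz}.

Section~\ref{sec.model} sets up the model. Sections~\ref{sec.d}
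and~\ref{sec.lcq} treat LCQ($d$) and LCQ, and can be read independently of
each other. Section~\ref{sec.final} compares our statements with those
of~\cite{AD}.

\section{Queueing Model}\label{sec.model}

Fix $\lambda\in(0,1)$ and $q\in(0,1]$. The $n$ queues receive independent
Poisson streams of rate $\lambda$. Scheduling instants form an independent
Poisson process of rate $n$. At each of them every queue is connected with
probability $q$, independently of everything else, and the policy removes at
most one packet.

Let $Q_i(t)$ be the length of queue $i$. We write
\[
m_k=\#\{i:Q_i\ge k\},\qquad u_k=\frac{m_k}{n},\qquad
s_k=\sum_{j\ge k}m_j=\sum_{i=1}^n(Q_i-k+1)^+ .
\]
Thus $s_1$ is the total occupancy, and $s_k$ counts the packets above level
$k-1$. The profile $\bu=\{u_k\}_{k\ge0}$ belongs to the set $U_o$ of summable
nonincreasing sequences with $u_0=1$, on which we use the $\ell^1$ norm
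$\|\cdot\|$. Let $U_K=\{\bu\in U_o:u_K=0\}$. Probabilities and expectations
for system size $n$ are written $P_n$ and $E_n$. The abbreviation \emph{uoc}
stands for convergence in probability, uniformly on compact time intervals.

Set
\[
g(j)=1-(1-q)^j,\qquad \alpha_n=g(n),\qquad G(x)=1-(1-x)^d,
\]
where $g(0)=0$. The two policies are defined by the rates in equations (2)
and (19) of~\cite{AD}. Namely, for $k\ge1$,
\begin{equation}\label{eq.rates}
m_k\leftarrow\begin{cases}
m_k+1&\text{at rate } n\lambda(u_{k-1}-u_k),\\
m_k-1&\text{at rate } n\bigl(G_n(u_k)-G_n(u_{k+1})\bigr),
\end{cases}
\end{equation}
where $G_n(x)=\alpha_nG(x)$ for LCQ($d$) and $G_n(x)=g(nx)$ for LCQ. In both
cases concavity gives $G_n(u_k)\ge\alpha_nu_k$. Note that $\alpha_n\to1$.

\begin{lemma}\label{lem.erg}
Suppose $\alpha_n>\lambda$. Under either policy $\bu(\cdot)$ is ergodic, and
its equilibrium value $\bu^*$ satisfies $E_n[u_k^*]\le(\lambda/\alpha_n)^k$.
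\end{lemma}

\begin{proof}
Every state communicates with the empty one. Starting from there,
\[
0\le n^{-1}E_n[s_k(t)]\le\int_0^tE_n[\lambda u_{k-1}(r)-\alpha_nu_k(r)]\,dr,
\]
so $t^{-1}\int_0^tE_n[u_k(r)]\,dr\le(\lambda/\alpha_n)^k$ by induction on $k$.
Take $k$ with $n(\lambda/\alpha_n)^k<1$. The time-averaged probability of the
finite set $\{m_k=0\}$ is then bounded away from zero, so the chain is
positive recurrent. Letting $t\to\infty$ in the time averages gives the bound.
\end{proof}

\section{LCQ($d$)}\label{sec.d}

Fix $d\ge1$ and define $\bv^*$ by $v_0^*=1$ and $G(v_k^*)=\lambda v_{k-1}^*$,
that is,
\[
v_k^*=1-\sqrt[d]{1-\lambda v_{k-1}^*},\qquad k\ge1.
\]
Since $G(x)\ge x$, we have $v_k^*\le\lambda^k$.

\begin{theorem}\label{thm.d}
Under LCQ($d$), $E_n\|\bu^*-\bv^*\|\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $y_k=u_k^*-v_k^*$ and $z_k=G(u_k^*)-G(v_k^*)$. By (\ref{eq.rates}) and the
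definition of $\bv^*$, the drift of coordinate $k\ge1$ at the state $\bu^*$ is
within $1-\alpha_n$ of
\[
\lambda y_{k-1}+z_{k+1}-(\lambda y_k+z_k).
\]
Let $\varepsilon=n^{-1/2}$ and $f(y)=\sqrt{y^2+\varepsilon^2}$, so that
$|f'|\le1$, $|f''|\le1/\varepsilon$ and $yf'(y)\ge|y|-\varepsilon$. In
equilibrium the drift of $f(y_k)$ has mean zero. Jumps have size $1/n$ and
total rate at most $2n$, so Taylor's formula gives
\[
E_n[f'(y_k)(\lambda y_k+z_k)]\le\lambda E_n|y_{k-1}|+E_n|z_{k+1}|
+(1-\alpha_n)+\frac1{n\varepsilon}.
\]
Since $z_k$ is $y_k$ times a factor in $[0,d]$, the left side is at least
$\lambda E_n|y_k|+E_n|z_k|-(1+d)\varepsilon$. Hence the numbers
$\Delta_k=E_n|z_k|-\lambda E_n|y_{k-1}|$ satisfy
\[
\Delta_k\le\Delta_{k+1}+o(1).
\]
Iterating and using Lemma~\ref{lem.erg}, we get for every $l>k$
\[
\limsup_n\Delta_k\le\limsup_nE_n|z_l|\le2d\lambda^l .
\]
Therefore $\limsup_n\Delta_k\le0$. So if $E_n|y_{k-1}|\to0$ then
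$E_n|z_k|\to0$, and in turn $E_n|y_k|\to0$ because $G^{-1}$ is continuous on
$[0,1]$. As $y_0=0$, this holds for all $k$. The geometric bounds on
$E_n[u_k^*]$ and $v_k^*$ allow us to sum over $k$.
\end{proof}

\begin{theorem}\label{thm.tail}
For all $k$,
$\;1\le v_k^*/(\lambda/d)^k\le\prod_{j\ge1}(1-\lambda^j)^{-1}<\infty$.
\end{theorem}

\begin{proof}
The mean value theorem gives $dx(1-x)^d\le G(x)\le dx$ on $[0,1]$. At
$x=v_j^*$ we have $(1-x)^d=1-\lambda v_{j-1}^*\ge1-\lambda^j$, so
$(1-\lambda^j)\,d\,v_j^*\le\lambda v_{j-1}^*\le d\,v_j^*$. Multiply over
$j=1,\dots,k$.
\end{proof}

\section{LCQ}\label{sec.lcq}

We build the system from two marked Poisson processes. Rank the queues by
decreasing length, breaking ties by index. Arrivals form a process $A$ of rate
$n\lambda$. Each has a mark $\theta$, uniform on $(0,1]$, and joins the queue
of rank $\lceil n\theta\rceil$. This queue is uniform given the past, so the
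individual streams are independent and Poisson. Scheduling instants form a
process $D$ of rate $n$. Each has a mark $R\ge1$ with $P(R\le j)=g(j)$, which
represents the rank of the first connected queue. A packet leaves that queue
if $R\le m_1$. The two processes and all marks are independent. In terms of
the state just before an event, for $k\ge1$,
\begin{equation}\label{eq.rule}
\begin{array}{l}
\text{an arrival raises $s_k$ by one if and only if $\theta\le u_{k-1}$,}\\[2pt]
\text{a scheduling instant lowers $s_k$ by one if and only if $R\le m_k$.}
\end{array}
\end{equation}

To describe the limit, fix $\bv(0)\in U_o$. Let $X$ be an integer random
variable with $P(X\ge k)=v_k(0)$, and let $N$ be an independent Poisson
process of rate $\lambda$. Then $X+N(t)$ is the length of a typical queue that
is never served. Put
\[
p_k(t)=P(X+N(t)\ge k),\qquad
a_k(t)=\sum_{j\ge k}p_j(t)=E[(X+N(t)-k+1)^+].
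\]
For $k\ge1$ we have $a_k'=\lambda p_{k-1}\le\lambda<1$, so the equation
$a_k(t)=t$ has a unique root $t_k\ge0$. Here $t_1=E[X]/(1-\lambda)$, and
$t_k\downarrow0$ because $a_k(t)\downarrow0$ as $k\to\infty$. Define
$v_0(t)=1$ and
\begin{equation}\label{eq.v}
v_k(t)=(a_k(t)-t)^+-(a_{k+1}(t)-t)^+=
\begin{cases}
p_k(t)&\text{if } t<t_{k+1},\\
a_k(t)-t&\text{if } t_{k+1}\le t<t_k,\\
0&\text{if } t\ge t_k.
\end{cases}
\end{equation}
Thus $v_k(t)>0$ exactly when $t<t_k$. For $t>0$ let
$K(t)=\min\{k:v_k(t)=0\}$.

Finally, for $0\le\beta<1$ let $\mu_\beta$ be the equilibrium law of the
birth-death chain on $\mathbb{Z}_+$ with birth rate $\beta$ and death rate
$g(j)$ in state $j$. It exists because $g(j)\to1$, and
$\mu_\beta(j)\propto\beta^j/(g(1)\cdots g(j))$.

\begin{theorem}\label{thm.lcq}
Consider LCQ with deterministic initial states such that
$\|\bu(0)-\bv(0)\|\to0$ as $n\to\infty$, possibly along a subsequence.

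a) For each $k\ge1$, $u_k(\cdot)\to v_k(\cdot)$ uoc. For $t>0$ the right
derivative of the limit satisfies
\[
\frac{d}{dt}v_k(t)=\begin{cases}
\lambda v_{k-1}(t)-1<0&\text{if } k=K(t)-1,\\
0&\text{if } k\ge K(t).
\end{cases}
\]
If $\bv(0)\in U_K$, then $\bv(t)\in U_K$ for all $t$, and $v_1(t)=0$ for
$t\ge(K-1)/(1-\lambda)$.

b) If $k\ge1$ and $t>t_k$, then $P_n(m_{k+1}(t)=0)\to1$ and the law of
$m_k(t)$ converges to $\mu_{\lambda v_{k-1}(t)}$.
\end{theorem}

The proof uses two lemmas, both under the hypothesis of the theorem. The first
compares the system with one that has no server.

\begin{lemma}\label{lem.fluid}
For each $k\ge1$, $\;s_k(t)/n\to(a_k(t)-t)^+$ uoc.
\end{lemma}

\begin{proof}
Let $\bar Q_i(t)$ be $Q_i(0)$ plus the number of arrivals to queue $i$ by time
$t$, and let $\bar s_k=\sum_i(\bar Q_i-k+1)^+$. Then $\bar s_k(t)/n$ is an
average of independent terms with variance at most $\lambda t$, and its mean
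is within $\|\bu(0)-\bv(0)\|$ of $a_k(t)$. By Chebyshev's inequality,
\begin{equation}\label{eq.lln}
\bar s_k(t)/n\to a_k(t),\qquad A(t)/n\to\lambda t,\qquad D(t)/n\to t .
\end{equation}
These limits hold uoc, since the processes are monotone and the limits are
continuous. Removing a packet lowers $s_k$ by at most one, so
$s_k\ge(\bar s_k-D)^+$. This gives the required lower bound.

For the upper bound let $t\le T$, and call a scheduling instant a \emph{miss}
if $R>m_k$. If there is no miss up to time $t$, then $D(t)$ packets have been
removed, all from queues of length at least $k$. Such removals do not affect
$\min(Q_i,k-1)$, which therefore equals $\min(\bar Q_i,k-1)$. Hence
$s_k(t)=\bar s_k(t)-D(t)$.

Otherwise let $r$ be the last miss up to time $t$, and let $R_{\max}$ be the
largest mark $R$ in $[0,T]$. For any $l>k$ we have
$s_k(r)\le l\,m_k(r)+s_l(r)\le lR_{\max}+\bar s_l(T)$. Every scheduling
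instant in $(r,t]$ lowers $s_k$, so
\[
s_k(t)\le lR_{\max}+\bar s_l(T)
+\sup_{0\le r_1\le r_2\le T}\bigl(A(r_1,r_2]-D(r_1,r_2]\bigr).
\]
The right side does not depend on $t$. Divide it by $n$. The first term tends
to $0$ in probability, because $P_n(R_{\max}>j)\le nT(1-q)^j$. So does the
third, by (\ref{eq.lln}) and $\lambda<1$. The second tends to $a_l(T)$, which
is arbitrarily small for large $l$.
\end{proof}

After time $t_k$ there are thus $o(n)$ packets above level $k-1$. The second
lemma improves this to $O(1)$. The reason is that $s_k$ drifts down while
these packets occupy many queues, and $s_{k+1}$ drifts down while two of them
share a queue.

\begin{lemma}\label{lem.tight}
There is a finite random variable $B$, whose law depends only on $\lambda$ and
$q$, such that for all $k\ge1$, $t>t_k$ and $h,y>0$,
\[
\limsup_nP_n\bigl(s_k(t-h/n)>y\bigr)\le P(B>y).
\]
\end{lemma}

\begin{proof}
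Let $\tau=t-h/n$ and choose an integer $L$ with $g(L)>\lambda$. For a time
interval $I$ define
\begin{align*}
W(I)&=\#\{\text{arrivals in } I\}
 -\#\{\text{scheduling instants in $I$ with } R\le L\},\\
W'(I)&=\#\{\text{arrivals in $I$ with } \theta\le q/2\}
 -\#\{\text{scheduling instants in $I$ with } R=1\}.
\end{align*}
Both have mean at most $-2\gamma n|I|$ for some $\gamma=\gamma(\lambda,q)>0$.
Extend the marked processes to negative times. Read backward from $\tau$ in
time units of $1/n$, their law depends only on $\lambda$ and $q$. By the
strong law of large numbers there is a finite random $C\ge0$, whose law also
depends only on $\lambda$ and $q$, such that $W(r,\tau]$ and $W'(r,\tau]$ are
within $(C+\gamma n(\tau-r))/3$ of their means for all $r\le\tau$. Writing
$W'(r',r]=W'(r',\tau]-W'(r,\tau]$, we obtain
\begin{equation}\label{eq.walk}
W'(r',r]+W(r,\tau]\le C-\gamma n(\tau-r')\qquad
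\text{for all } r'\le r\le\tau.
\end{equation}

By Lemma~\ref{lem.fluid}, with probability tending to one we have $u_k\le q/2$
on $[t_k,\tau]$ and $s_k(t_k)\le\gamma n(\tau-t_k)$. Work on this event. Let
$r$ be the supremum of the times in $[t_k,\tau]$ at which $m_k<L$, and let
$r'$ be the supremum of the times in $[t_k,r]$ at which $m_{k+1}=0$, with
$\sup\emptyset=t_k$. By (\ref{eq.rule}),
\[
s_k(\tau)\le s_k(r)+W(r,\tau],\qquad s_{k+1}(r)\le s_{k+1}(r')+W'(r',r].
\]
Since $s_k=m_k+s_{k+1}$, these bounds and (\ref{eq.walk}) give
\[
s_k(\tau)\le m_k(r)+s_{k+1}(r')+C-\gamma n(\tau-r').
\]
If $r'>t_k$, then $m_k(r)\le L$ and $s_{k+1}(r')\le1$, as jumps have size one.
If $r'=t_k$, then either $m_k(r)\le L$ or $r=t_k$, so
\[
m_k(r)+s_{k+1}(r')\le L+s_k(t_k)\le L+\gamma n(\tau-r').
\]
In both cases $s_k(\tau)\le L+1+C$. Take $B=L+1+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lcq}]
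a) Convergence follows from Lemma~\ref{lem.fluid}, since
$u_k=(s_k-s_{k+1})/n$. If $k\ge K(t)$, then $v_k$ vanishes from time $t$ on.
If $k=K(t)-1$, then $t\in[t_{k+1},t_k)$. On this interval (\ref{eq.v}) gives
$v_k'=\lambda p_{k-1}-1$ and $v_{k-1}=p_{k-1}$, as required. If
$\bv(0)\in U_K$, then $X\le K-1$, so $t_K=0$ and $t_1\le(K-1)/(1-\lambda)$.

b) Let $x=v_{k-1}(t)$, fix $h>0$, and let $\tau=t-h/n$. On $[\tau,t]$ define a
chain $(\omega_j)_{j\ge k}$ that starts from $(m_j(\tau))_{j\ge k}$ and uses
the same marks as the system. An arrival raises $\omega_k$ by one if
$\theta\le x$, and is ignored otherwise. A scheduling instant lowers
$\omega_j$ by one if $\omega_{j+1}<R\le\omega_j$.

Suppose that $u_k<\varepsilon$ and $|u_{k-1}-x|<\varepsilon$ throughout
$[\tau,t]$, and that no arrival in this interval has its mark within
$\varepsilon$ of $0$ or of $x$. Then (\ref{eq.rule}) shows that $\omega_j=m_j$
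on $[\tau,t]$ for all $j\ge k$. By part a) the supposition fails with
probability at most $3\varepsilon h+o(1)$. As $\varepsilon$ is arbitrary, the
two processes agree with probability tending to one.

In time units of $1/n$ the chain runs for time $h$, and its rates do not
depend on $n$. The sum $\sum_{j>k}\omega_j$ never rises, and it falls at every
mark $R=1$ until it is zero. From then on $\omega_k$ is the birth-death chain
with equilibrium $\mu_{\lambda x}$. So from any initial state the law of the
chain converges, as $h\to\infty$, to that of $(Y,0,0,\dots)$ with
$Y\sim\mu_{\lambda x}$. Let $\delta(y,h)$ be the largest total variation
distance from this limit at time $h$, over initial states with
$\sum_j\omega_j\le y$. There are finitely many such states, so
$\delta(y,h)\to0$ as $h\to\infty$.

The marked processes after $\tau$ are independent of the history up to $\tau$.
By Lemma~\ref{lem.tight}, the total variation distance between the laws of
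$(m_j(t))_{j\ge k}$ and $(Y,0,0,\dots)$ is therefore at most
\begin{equation}\label{eq.tv}
P(B>y)+\delta(y,h)+o(1).
\end{equation}
Let $n\to\infty$, then $h\to\infty$, and then $y\to\infty$.
\end{proof}

The case $k=1$ gives the limit of the total occupancy.

\begin{cor}\label{cor.total}
Under LCQ, $P_n(m_2=0)\to1$ and the laws of $m_1$ and $s_1$ converge to
$\mu_\lambda$ in each of the following cases:

a) at any fixed time $t>(K-1)/(1-\lambda)$, if $\bu(0)\in U_K$ for all $n$;

b) in equilibrium.
\end{cor}

\begin{proof}
Let $\mathcal{C}\subset U_o$ be compact in $\ell^1$, and let
$(1-\lambda)t>\max_{\bu\in\mathcal{C}}\sum_{k\ge1}u_k$. Every sequence of
initial states in $\mathcal{C}$ has a convergent subsequence, and its limit
has $t_1<t$. Theorem~\ref{thm.lcq}.b applies along that subsequence with
$k=1$, and the limit law $\mu_\lambda$ is always the same. Hence the asserted
convergence holds at time $t$ uniformly over initial states in $\mathcal{C}$.

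For a) take $\mathcal{C}=U_K$. For b) start the system in equilibrium and take
$\mathcal{C}=\{\bu\in U_o:\sum_kku_k\le M\}$. By Lemma~\ref{lem.erg} and
Markov's inequality, $P_n(\bu^*\notin\mathcal{C})=O(1/M)$ uniformly in large
$n$. The state at time $t$ is again in equilibrium, so it remains to let
$n\to\infty$ and then $M\to\infty$.
\end{proof}

In~\cite{AD} the unscaled process $\bmm=\{m_k\}_{k\ge0}$ is described through
its time averages. To recover that form, let $\pi_t$ be the law of
\[
(\infty,\dots,\infty,Y,0,0,\dots),\qquad Y\sim\mu_{\lambda v_{K(t)-1}(t)},
\]
where $Y$ is the entry with index $K(t)$.

\begin{cor}\label{cor.avg}
Under the hypothesis of Theorem~\ref{thm.lcq}, let $f$ be a continuous
function on the compact product space $(\mathbb{Z}_+\cup\{\infty\})^\infty$.
Then for each $T>0$
\[
\int_0^Tf(\bmm(t))\,dt\to\int_0^T\pi_t(f)\,dt\qquad\text{in probability.}
\]
\end{cor}

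\begin{proof}
Let $t>0$ differ from every $t_k$. By Theorem~\ref{thm.lcq} the law of
$\bmm(t)$ converges to $\pi_t$. The bound (\ref{eq.tv}) was obtained by
conditioning on the whole history up to $\tau$, so $\bmm(t)$ is also
asymptotically independent of $\bmm(r)$ for each fixed $r<t$. With
$F(t)=f(\bmm(t))-\pi_t(f)$ this gives $E_n[F(r)F(t)]\to0$ for almost all
$(r,t)$. By bounded convergence, $E_n[(\int_0^TF(t)\,dt)^2]\to0$.
\end{proof}

\section{Final remarks}\label{sec.final}

The distributions $\pi_{\bv(t)}$ of~\cite{AD} are defined, for almost every
$t$, by the limit of the time averages above. Corollary~\ref{cor.avg}
identifies them as $\pi_t$, under which entry $K(t)$ is finite and entry
$K(t)+1$ is zero. Together with Theorem~\ref{thm.lcq}.a this gives Theorem~4.2
of~\cite{AD}. Corollary~\ref{cor.total}.a contains Corollary~4.1 of~\cite{AD},
which concerns times $t\ge K/(1-\lambda)$.

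Theorem~4.2 of~\cite{AD} is stated for a coordinate-wise limit
$\bv(0)\in U_K$. Its proof, through Lemma~4.1 there, also uses convergence of
the tail sums. For such a limit our hypothesis says exactly that
$s_K(0)=o(n)$, and this is necessary for the conclusion. Indeed, suppose that
$s_K(0)\ge cn$ along a subsequence, with $c>0$. Since $m_K(0)=o(n)$, we have
$s_{K+1}(t)\ge s_{K+1}(0)-D(t)>0$ on $[0,c/2]$ with probability tending to
one. The conclusion, however, requires $m_{K+1}$ to vanish at most times.
Similarly, the ergodicity asserted in Theorem~3.2 of~\cite{AD} needs the
condition $\alpha_n>\lambda$ of Lemma~\ref{lem.erg}, because packets leave at
rate at most $n\alpha_n$. This condition holds for all large $n$.

Our arguments bypass the differential equations for LCQ($d$) and the averaging
theorem for arbitrary initial states (Theorem~3.1, Lemma~3.1 and Theorem~4.1
of~\cite{AD}), and we have not reproved those statements. Nor have we treated
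the topics that~\cite{AD} discusses informally: mean delay under LCQ,
max-weight policies and growing~$d$.

\end{document}
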